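# When Does a Budget-Constrained All-Pay Auction Split into Single Items?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players with hard budgets compete in simultaneous all-pay auctions under complete information. Liu, Qin and Wang (2025) construct equilibria for two and three items, most of which restrict to an equilibrium on each item. We call such equilibria *itemwise*, and ask whether other equilibria can coexist with them. We allow any number of items and player-specific values.

1. Outside degenerate cases, if an itemwise equilibrium leaves slack in both budgets, then every equilibrium is itemwise, provided no two items form what we call an *inversion*. The proviso is automatic when no budget caps a single item, and there the budget threshold is explicit and exact.
2. The proviso cannot be dropped. A five-item instance has a second equilibrium that both players prefer.
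3. If each budget is at least $12\max_j\min\{v_{1j},v_{2j}\}$, where $v_{ij}$ are the values, then every equilibrium is itemwise after each player's values are divided by a constant. Without a condition of this kind the conclusion fails, even when every bid is an arbitrarily small fraction of the budget.

## 1 Introduction

A firm that enters several patent races pays for all of them from one budget. So does a party that contests several districts. The simplest analysis solves each contest separately and then checks that the solutions are jointly affordable. This produces an equilibrium, but it need not produce the only one. A player who expects her opponent to run short of money may bid differently, and her bids may be what exhausts the opponent's budget.

Liu, Qin and Wang [2025] study this setting with two players and hard budgets. They solve the single-item game and construct equilibria for two and three items. They remark that most of their constructions induce an equilibrium on every item, and that one does not. This suggests a question: **if one equilibrium splits into single-item equilibria, must they all?**

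When the two value vectors are proportional, the game is strategically zero-sum and its equilibria are interchangeable. For general values this tool is lost. Lagrange multipliers do not directly replace it, because best response under a hard budget is a nonconvex problem.

### 1.1 Our contribution

- **Slack budgets (Theorem 1).** In a regular instance with slack budgets and no inversion, all equilibria have the same itemwise marginals. These terms are defined in Sections 2 and 3. Items need not be small, and one bid may use a whole budget. Corollary 1 gives the exact threshold when no item is capped by a budget.
- **Inversions (Theorem 2).** With an inversion, the shortage described above can be self-fulfilling.
- **Binding budgets (Theorems 3 and 4).** If both budgets are at least $12\max_j\min\{v_{1j},v_{2j}\}$, we describe every equilibrium's marginals by two numbers. The constant does not depend on how asymmetric the values or budgets are. Having many small items is not a substitute for this condition, here or in the Colonel Blotto game with player-specific values.

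### 1.2 Related work

Hillman and Riley [1989] and Baye et al. [1996] solve the single-item auction without budgets. Kvasov [2007] and Roberson and Kvasov [2012] treat hard budgets with identical items of common value, including uniqueness of marginals for a range of budgets. Dulleck et al. [2006] impose budgets in expectation.

For player-specific values, the closest work concerns the Colonel Blotto game, where bids are not charged. Kovenock and Roberson [2021] characterize the equilibria of its expected-budget relaxation, the General Lotto game. Perchet et al. [2024] use a theorem of Wang and Wang [2016] to decide when those marginals fit hard budgets. Bichler and Ghosh [2026] give exact samplers, and Vu et al. [2019] give approximate equilibria. For hard budgets and non-proportional values, these works construct equilibria but do not exclude others. Our existence statements follow the method of Perchet et al. What is new is the exclusion of other equilibria, and the two counterexamples.

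## 2 Preliminaries

Players 1 and 2 have budgets $B_1\ge B_2>0$ and value item $j\in\{1,\dots,n\}$ at $a_j=v_{1j}>0$ and $b_j=v_{2j}>0$. Player $i$ chooses a nonnegative bid vector $x$ with $|x|=\sum_jx_j\le B_i$. Each item goes to its higher bidder. A player's utility is the value she wins minus all her bids. Put
$$L_j=\min\{a_j,b_j,B_2\},\qquad V=\max_j\min\{a_j,b_j\}.$$
We use the tie rule of Liu et al. A tie at $L_j$ goes to the player with strictly larger $\min\{B_i,v_{ij}\}$, if there is one. A fair coin decides all other ties.

An equilibrium is **itemwise** if its marginals on each item form an equilibrium of the single-item game with the same values and budgets.

Item $j$ is **capped** if $B_2<\min\{a_j,b_j\}$. An instance is **regular** if $B_2\ne\min\{a_j,b_j\}$ for all $j$, and $B_1>B_2$ whenever some item is capped. Almost all instances are regular.

In a regular instance, player 2 **leads** item $j$ if $a_j<\min\{b_j,B_2\}$, and player 1 leads it otherwise. The single-item equilibrium bids $(X_j^*,Y_j^*)$ are as follows [Hillman and Riley, 1989; Liu et al., 2025, Theorem 1]. If player 1 leads, then
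$$\Pr(X_j^*\ge t)=1-\frac t{b_j},\qquad \Pr(Y_j^*>t)=\frac{L_j-t}{a_j}\qquad(0\le t\le L_j),\tag{1}$$
and both bids are at most $L_j$. If player 2 leads, the roles are exchanged. The only atom away from zero is that of $X_j^*$ at $B_2$ on a capped item. Write $E_1=\sum_j\mathbb EX_j^*$ and $E_2=\sum_j\mathbb EY_j^*$.

**Notation for an arbitrary equilibrium.** The bids on item $j$ are $X_j,Y_j$, with distribution functions $F_j,G_j$ and means $\bar x_j,\bar y_j$. Player 1 wins the item with probability $p_j$. The item utilities are $u_{1j}=a_jp_j-\bar x_j$ and $u_{2j}=b_j(1-p_j)-\bar y_j$, with totals $u_1,u_2$. Define
$$\phi_j(x)=a_jG_j(x)-x,\quad \psi_j(y)=b_jF_j(y)-y,\quad \Phi_j(x)=\max_{[0,x]}\phi_j,\quad \Psi_j(y)=\max_{[0,y]}\psi_j .$$
These functions are right-continuous and upper semicontinuous. We use two facts, and their analogues for player 2.

**(F1)** Almost every bid earns on its item at least as much as any lower bid, since lowering a bid is feasible. In particular it earns at least zero. Hence the supports of $F_j$ and $G_j$ have a common maximum $M_j\le L_j$.

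**(F2)** If $|x|<B_1$, then $\sum_j\phi_j(x_j)\le\sum_j\Phi_j(x_j)\le u_1$. Indeed, player 1 can lower each coordinate to a maximizer and then raise all coordinates slightly to win ties.

**Lemma 1** (essentially Wang and Wang [2016]). *Consider finitely many laws on $[0,\ell]$, each consisting of a nonincreasing density and possibly an atom at $0$. Let $\mu$ be the sum of their means. If $\mu\ge\ell$, they have a coupling with constant sum. In all cases they have a coupling with sum at most $\max\{\ell,\mu\}$.*

All omitted proofs are in the Appendix.

## 3 Nash Equilibrium with Slack Budgets

In this section the instance is regular. The budgets are **slack** if $E_2<B_2$ and the $X_j^*$ have a coupling whose sum is bounded by a constant smaller than $B_1$.

An **inversion** is an item $j$ led by player 1 together with an item $k$ led by player 2 such that $b_j/a_j>b_k/a_k$. Since $b_k>a_k$, item $j$ must then be capped and have $b_j>a_j$. So there is no inversion if no item is capped, if all items are capped, or if the values are proportional.

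Fix any equilibrium. Let a player switch to her single-item strategy, and then lower each realized bid whenever this helps. With ties counted as wins, her gain on item $j$ is
$$r_j=\mathbb E\Phi_j(X_j^*)-u_{1j}\qquad\text{or}\qquad s_j=\mathbb E\Psi_j(Y_j^*)-u_{2j}.$$
The key observation is that the leader never loses by this switch.

**Lemma 2.** *If player 1 leads item $j$, then $r_j\ge0$. If player 2 leads it, then $s_j\ge0$.*

The next identity refines the known fact that one all-pay auction is strategically zero-sum in the sense of Moulin and Vial [1978].

**Lemma 3.** *If player 1 leads item $j$, then*
$$\frac{r_j}{a_j}+\frac{s_j}{b_j}=\frac{\mathbb E(\Phi_j-\phi_j)(X_j^*)}{a_j}+\frac{\mathbb E(\Psi_j-\psi_j)(Y_j^*)}{b_j}+F_j(0)\Pr(Y_j^*=0)\ \ge 0 .$$
*The symmetric identity holds if player 2 leads.*

The weights in Lemma 3 vary with the item, so adding these identities does not bound the players' total gains. When there is no inversion, Lemma 2 lets us replace them by common weights.

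**Theorem 1.** *Consider a regular instance with slack budgets and no inversion. An equilibrium exists, and a feasible profile is an equilibrium if and only if its marginals are the laws of $X_j^*$ and $Y_j^*$. In particular, every equilibrium is itemwise and the equilibrium utilities are unique.*

**Corollary 1.** *Suppose $B_1,B_2>V$, with arbitrary $n$ and arbitrary values. An itemwise equilibrium exists if and only if*
$$B_1\ge\sum_j\frac{\min\{a_j,b_j\}^2}{2b_j}\qquad\text{and}\qquad B_2\ge\sum_j\frac{\min\{a_j,b_j\}^2}{2a_j}.$$
*If both inequalities are strict, every equilibrium is itemwise.*

**Example.** Strictness is needed. Take three items with $a_j=2$ and $b_j=1$, and let $B_1=B_2=3/2$. On each item, player 1 bids uniformly on $[0,1]$. Player 2 does so with probability $q\in[1/2,1]$ and otherwise bids $0$. Lemma 1 gives feasible couplings. Player 2 earns zero and cannot earn more. Player 1 earns at most $6(1-q)+(2q-1)|x|$, and attains this bound with $|x|=B_1$. So every such $q$ gives an equilibrium, but only $q=1/2$ is itemwise.

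## 4 Nash Equilibrium with an Inversion

An inversion permits a feedback loop. If player 1 is short of money, player 2 spends more on the capped items. If player 2 is short of money, player 1 spends more on the items that player 2 leads. The two shortages can sustain each other.

**Theorem 2.** *There is a regular five-item instance with slack budgets that has both an itemwise equilibrium and a non-itemwise equilibrium. Both players have strictly higher utility in the latter.*

## 5 Nash Equilibrium with Binding Budgets

When the itemwise strategies are unaffordable, one may still hope that the game splits once money is given a shadow price. For $\lambda_1,\lambda_2\ge1$, put $\ell_j=\min\{a_j/\lambda_1,b_j/\lambda_2\}$. Let $F_j^\lambda$ and $G_j^\lambda$ have densities $\lambda_2/b_j$ and $\lambda_1/a_j$ on $(0,\ell_j]$, with their remaining mass at $0$. They form the equilibrium of the budget-free auction with values $a_j/\lambda_1$ and $b_j/\lambda_2$. The expected expenditures are
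$$E_1(\lambda)=\sum_j\frac{\lambda_2\ell_j^2}{2b_j},\qquad E_2(\lambda)=\sum_j\frac{\lambda_1\ell_j^2}{2a_j}.$$
Call $\lambda$ **clearing** if $E_i(\lambda)\le B_i$ for both players, with equality whenever $\lambda_i>1$.

Fix an equilibrium and put $M=\max_jM_j$. Because bids are charged, the marginals have densities bounded from below.

**Lemma 4.** *If $B_1,B_2>2V$, then $F_j$ and $G_j$ have no common atom, and $\phi_j,\psi_j$ are nondecreasing on $[0,M_j]$.*

Next we bound the duality gap, in the manner of Aubin and Ekeland [1976]. Given $\lambda_1\ge1$, define
$$S_{1j}=\max_{x\ge0}\,(a_jG_j(x)-\lambda_1x),\qquad e_{1j}=S_{1j}-a_jp_j+\lambda_1\bar x_j\ge0,$$
$$R_1=\sum_jS_{1j}+(\lambda_1-1)B_1-u_1=\sum_je_{1j}+(\lambda_1-1)\Big(B_1-\sum_j\bar x_j\Big)\ge0.\tag{2}$$
Define $S_{2j},e_{2j},R_2$ symmetrically.

**Lemma 5.** *For each player there is $\lambda_i\ge1$ with $R_i\le(\lambda_i-1)M$. If $\lambda_i>1$, there are also vectors $z^-,z^+\in\prod_j[0,M_j]$ whose coordinates attain the maxima $S_{ij}$ and which satisfy $|z^-|\le B_i\le|z^+|$.*

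Fix these multipliers. A sufficiently large uniform component in a player's own marginals closes her gap. Below, $U[0,m]$ is the uniform law.

**Lemma 6.** *Let $H_j$ be laws on $[0,M]$ with $H_j\ge w_jU[0,m_j]$ as measures, where $m_j\le M$ and $\sum_jw_jm_j\ge6M$. Then they have a coupling with constant sum.*

**Lemma 7.** *If player $i$'s marginals dominate $w_jU[0,M_j]$ as measures and $\sum_jw_jM_j>6M$, then $R_i=0$.*

We verify this hypothesis for one suitably chosen player, and then deduce it for the other.

**Theorem 3.** *Suppose $B_1,B_2\ge12V$. A feasible profile is an equilibrium if and only if its marginals are $(F_j^\lambda,G_j^\lambda)_j$ for a clearing $\lambda$. A clearing pair exists, and every clearing pair is realized by an equilibrium.*

The hypothesis compares the budgets with the values. It is not enough for the budgets to be large compared with the bids.

**Theorem 4.** *For every even $k\ge16$ there is an instance with $k$ copies of each of two items, and equal budgets $B>k$, with the following properties.*

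- *Every clearing pair is realized by an equilibrium.*
- *There is another equilibrium, with all bids below $3$, whose marginals are not $(F_j^\lambda,G_j^\lambda)_j$ for any $\lambda$.*
- *The latter profile is also an equilibrium of the Colonel Blotto game with these values, but not of its General Lotto relaxation.*

## 6 Conclusion and Future Works

In regular instances without inversions, solving the items separately finds all equilibrium marginals whenever it leaves slack in the budgets. With an inversion, it can miss an equilibrium that both players prefer.

Three questions remain open. We have not determined which instances with inversions have additional equilibria. With capped items, player 1's slackness condition is a coupling problem for which we give no closed form. Finally, we do not know the best constant in Theorem 3, or whether $B_1,B_2>V$ suffices there.

# APPENDIX

## A Missing proofs in Sections 2 and 3

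**Proof of Lemma 1.** Wang and Wang prove that laws with nonincreasing densities and supports $[0,\ell_j]$ have a constant-sum coupling if and only if their means sum to at least $\max_j\ell_j$. To allow atoms at zero, spread them uniformly over $[0,\varepsilon]$ and take a weak limit of the couplings. If $\mu<\ell$, append auxiliary laws of the same kind with total mean $\ell-\mu$, couple, and discard them. ∎

**Proof of Lemma 2.** Drop the index $j$ and let player 1 lead. The other case is symmetric. Let $\tau(t)$ be the probability that player 1 wins a tie at $t$. By (F1), player 2 earns at least zero at $G$-almost every $t$, which means
$$\Pr(X>t)+\tau(t)\Pr(X=t)\le1-t/b=\Pr(X^*\ge t).\tag{3}$$
For $t'<t$ we have $0\le\Phi(t)-\Phi(t')\le a(G(t)-G(t'))$. So $d\Phi$ is absolutely continuous with respect to $G$ on $(0,L]$, and (3) holds $d\Phi$-almost everywhere.

A bid $x>0$ earns player 1
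$$\tau(x)\phi(x)+(1-\tau(x))\phi(x-)\le\tau(x)\Phi(x)+(1-\tau(x))\Phi(x-),$$
and the bid $0$ earns at most $\Phi(0)$. Fubini's theorem and (3) give
$$u_{1j}\le\Phi(0)+\int_{(0,L]}\big[\Pr(X>t)+\tau(t)\Pr(X=t)\big]\,d\Phi(t)\le\mathbb E\Phi(X^*).\qquad∎$$

**Proof of Lemma 3.** Drop the index $j$, and take the starred bids independent of $X,Y$. Since $X,Y\le L$, (1) gives
$$\mathbb EG(X^*)=\Pr(X^*\ge Y)=1-\frac{\bar y}b,\qquad \mathbb EF(Y^*)=\frac{L-\bar x}{a}+F(0)\Pr(Y^*=0).$$
Also $\mathbb EX^*=L-L^2/(2b)$ and $\mathbb EY^*=L^2/(2a)$. Hence
$$\frac{\mathbb E\phi(X^*)}a+\frac{\mathbb E\psi(Y^*)}b=1-\frac{\bar x}a-\frac{\bar y}b+F(0)\Pr(Y^*=0).$$
The first three terms on the right sum to $u_{1j}/a+u_{2j}/b$. The identity follows. ∎

**Proof of Theorem 1.** Slackness and Lemma 1 give feasible couplings of the $X_j^*$ and of the $Y_j^*$. Any such pair is an equilibrium, because no deviation gains on any item. Now fix an arbitrary equilibrium.

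*Step 1: the total gains vanish.* Slackness and (F2) give $\sum_jr_j\le0$.

For player 2, let $Y_j'$ be any variables as in Lemma 1, bounded by $B_2$ and of total mean at most $B_2$. Couple them within her budget and apply (F2) to $(1-\varepsilon)Y'$. Each $\Psi_j$ is monotone and $Y_j'$ has no positive atom, so letting $\varepsilon\to0$ gives
$$\sum_j\mathbb E\Psi_j(Y_j')\le u_2.\tag{4}$$
In particular $\sum_js_j\le0$.

As there is no inversion, some $\theta>0$ satisfies $\theta\ge b_j/a_j$ on the items led by player 1, and $\theta\le b_j/a_j$ on the others. In the two cases, $\theta r_j+s_j$ equals respectively
$$b_j\Big(\frac{r_j}{a_j}+\frac{s_j}{b_j}\Big)+\Big(\theta-\frac{b_j}{a_j}\Big)r_j\qquad\text{and}\qquad\theta a_j\Big(\frac{r_j}{a_j}+\frac{s_j}{b_j}\Big)+\Big(1-\frac{\theta a_j}{b_j}\Big)s_j .$$
Every term is nonnegative by Lemmas 2 and 3, while $\sum_j(\theta r_j+s_j)\le0$. Therefore $\sum_jr_j=\sum_js_j=0$, and all terms on the right of Lemma 3 vanish. The starred bids have positive densities on $(0,L_j)$, so right-continuity gives
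$$\Phi_j=\phi_j\quad\text{and}\quad\Psi_j=\psi_j\quad\text{on }[0,L_j).\tag{5}$$

*Step 2: player 2's marginals.* By slackness, (F2) applies to $(1+\varepsilon)X^*$ for a small $\varepsilon>0$. Since $\sum_jr_j=0$ and each $\Phi_j$ is nondecreasing, $\Phi_j((1+\varepsilon)x)=\Phi_j(x)$ for almost every $x\in(0,L_j)$. Thus $\Phi_j$ is constant on $[0,L_j]$.

By (5), $\phi_j$ equals this constant on $[0,L_j)$. It cannot jump at $L_j$, because $\phi_j\le\Phi_j$. So $G_j$ has density $1/a_j$ on $(0,L_j]$ and its remaining mass at zero. This is the law of $Y_j^*$.

*Step 3: player 1's marginals.* If item $j$ is uncapped, then $L_j<B_2$ by regularity. In (4), replace $Y_j^*$ alone by $(1+\varepsilon)Y_j^*$. The argument of Step 2 shows that $F_j$ is the law of $X_j^*$.

If item $j$ is capped, then $\Pr(Y_j^*=0)=1-L_j/a_j>0$. In (4), move a little of this atom to $U[0,L_j]$, which is allowed since $E_2<B_2$. It follows that the average of $\Psi_j$ over $[0,L_j]$ is at most $\Psi_j(0)$. So $\Psi_j$ is constant on $[0,L_j)$, and (5) gives $F_j(x)=F_j(0)+x/b_j$ there. The last term of Lemma 3 vanishes, so $F_j(0)=0$. Again $F_j$ is the law of $X_j^*$. ∎

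**Proof of Corollary 1.** No item is capped, so the instance is regular and has no inversion. The two sums are $E_1$ and $E_2$. The single-item equilibrium is unique, by Theorem 1 with $n=1$, so $B_i\ge E_i$ is necessary. By Lemma 1 it is sufficient, and strict inequalities make the budgets slack. ∎

## B Missing proofs in Section 4

**Proof of Theorem 2.** Decimals are exact unless marked otherwise. Put
$$\gamma=\frac{40}{2519},\qquad A=0.557,\qquad C=\frac{1-0.282049/1.114}{0.5255}\approx1.4211 .$$
The budgets are $B_1=2.2$ and $B_2=1$. Items 1 and 2 have values $(a_j,b_j)=(2/C,\,4/\gamma)$ and are capped. Items 3, 4 and 5 have values $(A/3,\,1/(150\gamma))$ and are led by player 2.

We have $E_2=(A+C)/2<1$. On items 3–5, the bids $X_j^*$ are at most $A/3<0.19$ and have total mean $25\gamma A^2<0.13$. By Lemma 1, all five $X_j^*$ can be coupled with sum at most $2.19$. So the budgets are slack, and an itemwise equilibrium exists. We now build a second one.

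*Player 1's strategy.* With probability $\gamma$, she draws $D\sim U[0,1]$ and bids $1-D$ and $1$ on items 1 and 2, in random order. She then bids $\xi/3$ on each other item, where
$$\xi=0.2+D\quad(D\le0.3),\qquad\xi=0.5+(D-0.3)/100\quad(D>0.3).$$

For $j\ge3$ we want $3X_j$ to have density $100\gamma$ on $(0,0.507]$ and its remaining mass at zero. What is left to supply is that atom, density $100\gamma$ on $(0,0.2]$, and density $99\gamma$ on $(0.2,0.5]$. This measure has mass $1-\gamma$ and first moment $12.395\gamma=0.2(1-\gamma)$. Since $0.2\ge0.5/3$, Lemma 1 couples the three corresponding bids with sum $0.2$. With probability $1-\gamma$, she uses this coupling and bids $1$ on both capped items.

*Player 2's strategy.* She draws $S$ with density $\nu$ equal to $1/A$ on $[0.493,0.5]$ and $1.1/A$ on $(0.5,1]$. She bids $(1-S)/3$ on each of items 3–5, and divides $S$ between items 1 and 2 as follows.

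Let $g=C$ on $(0,0.7]$ and $g=1.1C$ on $(0.7,1]$. The definition of $C$ says that $\int sg(s)\,ds=\int s\nu(s)\,ds$. On $[0.493,1]$ we have $\nu\ge g$, and there we define
$$I(y)=\frac2{y^2}\int_y^1s(\nu-g)(s)\,ds,\qquad\nu_2=I+\nu-g .$$
Then $\nu_2\ge0$ and $I'(y)=-2\nu_2(y)/y$. The equality of first moments gives $I(0.493)=C$. Hence $I\le C\le g$, and so $\nu_2\le\nu$.

Given $S=s$, she splits $s$ at a uniform point with probability $\nu_2(s)/\nu(s)$. Otherwise she puts all of it on one of the two items, chosen by a fair coin. The two bid densities sum to $(g-I)+I=g$ above $0.493$, and to $I(0.493)=C$ below it. So each of items 1 and 2 receives density $g/2$ and an atom at zero.

*Best responses.* A bid $y$ earns player 2 exactly $y$ on a capped item, since she loses the tie at $1$. On an item $j\ge3$ it earns at most $b_jF_j(0)+y$, with equality on $(0,0.169]$. She always spends her whole budget on such bids, so her strategy is optimal.

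Player 1 earns at most a constant plus
$$0.1\Big[\sum_{j\le2}\min\{(x_j-0.7)^+,0.3\}+\sum_{j\ge3}\min\{x_j,1/6\}\Big],$$
with equality almost surely under her strategy. If $x_1,x_2\ge0.7$, the bracket is at most $2.2-1.4=0.8$. Otherwise it is at most $0.3+0.5=0.8$. Her strategy attains $0.8$, so the profile is an equilibrium.

The itemwise utilities are $2(a_1-1)$ and $3b_3-0.557$. The new utilities are $2(a_1-1)+0.02$ and $3b_3-0.014$. ∎

## C Missing proofs in Section 5

The ordering $B_1\ge B_2$ is not used in this appendix.

**Proof of Lemma 4.** There is no common atom at $L_j$, since a player with value $L_j$ would earn a negative amount there. So ties at common atoms are fair.

Suppose $t$ is a common atom on item $j$. Choose a best response $x\in[0,V]^n$ with $x_j=t$, such that every coordinate that is an atom of $G_k$ is also an atom of $F_k$. Almost every vector played with $x_j=t$ qualifies. At such a coordinate, a small raise gains half the jump of $\phi_k$ and a small cut loses the same, up to a vanishing error. At other coordinates the utility is continuous.

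If $|x|<B_1$, raising $x_j$ is profitable. Otherwise $x$ has at least three positive coordinates. If one of them is not at an atom, moving a little money from it to item $j$ is profitable. If all are at atoms, moving a little from the one with the smallest jump to two others is profitable. Each case is a contradiction.

For monotonicity, (F1) and upper semicontinuity give $\phi_j(t)\ge\phi_j(t')$ whenever $t\in\operatorname{supp}F_j$ and $t'<t$. The same holds for $\psi_j$ and $G_j$. Suppose $\psi_j(s)>\psi_j(u)$ with $s<u\le M_j$. Then $u\notin\operatorname{supp}G_j$. Let $t$ be the first point of that support above $u$.

The function $\phi_j$ strictly decreases on $[u,t)$, so $F_j$ has no mass in $(u,t)$. As $\psi_j(t)\ge\psi_j(s)>\psi_j(u)$, the law $F_j$ has an atom at $t$. Then $\phi_j(t)\ge\phi_j(u)$ forces $G_j$ to have one too, a contradiction. The proof for $\phi_j$ is symmetric. ∎

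**Proof of Lemma 5.** Let $z_j(\lambda)$ be the largest maximizer of $a_jG_j(x)-\lambda x$. It is nonincreasing in $\lambda$ and at most $\min\{M_j,a_j/\lambda\}$. Put $\lambda_1=\inf\{\lambda\ge1:|z(\lambda)|<B_1\}$. Let $z^-$ be the limit of $z(\lambda)$ as $\lambda\downarrow\lambda_1$. If $\lambda_1>1$, let $z^+$ be the limit as $\lambda\uparrow\lambda_1$. By upper semicontinuity both consist of maximizers at $\lambda_1$, and $|z^-|\le B_1\le|z^+|$.

Applying (F2) to $z(\lambda)$ and letting $\lambda\downarrow\lambda_1$ gives $R_1\le(\lambda_1-1)(B_1-|z^-|)$. This suffices if $\lambda_1=1$ or $|z^-|=B_1$. Otherwise, change $z^-$ into $z^+$ one coordinate at a time. Some vector along the way has its sum in $[B_1-M,B_1)$. Apply (F2) to that vector. ∎

**Proof of Lemma 6.** The rounding step follows Perchet et al. [2024]. Conditional two-level densities also appear in Bichler and Ghosh [2026].

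Write $H_j=w_jU[0,m_j]+(1-w_j)K_j$. Consider the weight vectors in $[0,1]^n$ that preserve both $\sum_jw_jm_j$ and the total mean. They form a polytope whose vertices have at most two fractional coordinates. By mixing, it suffices to treat a vertex. There $J=\{j:w_j=1\}$ satisfies $W=\sum_{j\in J}m_j\ge4M$.

Couple the variables outside $J$ one at a time, each countermonotonically with the sum so far. The sum of a nondecreasing and a nonincreasing function, each of oscillation at most $M$, has oscillation at most $M$. So the centered total $D$ of these variables satisfies $|D|\le M$.

Given $D$, put $t=4D/W\in[-1,1]$. Give each variable $j\in J$ density $(1+t)/m_j$ on the lower half of $[0,m_j]$ and $(1-t)/m_j$ on the upper half. Their means sum to $W/2-D$. After reflection if $t<0$, these densities are nonincreasing and have total mean at least $W/4\ge M$. So Lemma 1 couples them with sum $W/2-D$.

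The sets of such couplings are compact and have a closed graph in $t$, so one can be selected measurably. Since $\mathbb Et=0$, the unconditional laws are uniform. The overall sum is constant. ∎

**Proof of Lemma 7.** Take $i=1$. By Lemma 5 we may assume $\lambda_1>1$. Mix $z^-$ and $z^+$ to obtain marginals $K_j$ of total mean $B_1$. Then $\sum_j\int\phi_j\,dK_j=u_1+R_1$.

For small $\varepsilon$, the laws $(1-\varepsilon-\varepsilon^2)F_j+\varepsilon K_j+\varepsilon^2\delta_0$ satisfy Lemma 6 and have total mean below $B_1$. We have $\phi_j(0)\ge0$ and $\int\phi_j\,dF_j\ge u_{1j}$, so (F2) gives
$$u_1\ge(1-\varepsilon-\varepsilon^2)u_1+\varepsilon(u_1+R_1).$$
Thus $R_1\le\varepsilon u_1$. Let $\varepsilon\to0$. ∎

**Proof of Theorem 3.** Since $\lambda_iE_i(\lambda)\le\sum_jv_{ij}/2$, the continuous map $\lambda\mapsto(\max\{1,\lambda_iE_i(\lambda)/B_i\})_{i=1,2}$ preserves a compact square. A Brouwer fixed point is clearing.

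Let $\lambda$ be clearing. As $\ell_j\le\min\{B_1,B_2\}$, Lemma 1 gives feasible couplings. Against $G^\lambda$, a vector $x$ earns at most $\sum_j(a_j-\lambda_1\ell_j)+(\lambda_1-1)|x|$. The marginals $F^\lambda$ attain the largest feasible value of this bound. The same holds for player 2, so the profile is an equilibrium.

Conversely, fix an equilibrium. By Lemma 4, each $M_j$ is positive and $F_j\ge(M_j/b_j)U[0,M_j]$ as measures.

*Step 1: one player has a small multiplier.* Call $(i,k)$ a *top pair* if $M_k=M$ and $v_{ik}\le V$. Top pairs exist. If possible, choose one in which player $i$ has an atom at $M$ on item $k$. Otherwise choose any. Name the players so that $i=2$. We claim
$$\lambda_2M\le2V-M.\tag{6}$$
This is clear if $\lambda_2=1$, so assume $\lambda_2>1$.

A limit of best responses gives a feasible $y$ with $y_k=M$ and $\sum_j\psi_j(y_j)\ge u_2$. In the case with an atom, Lemma 4 lets us also take every $\psi_j$ to be continuous at $y_j$. Set coordinate $k$ to zero and call the result $y^-$. This lowers $\sum_j\psi_j$ by at most $V-M$.

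Take player 2's vector $z^+$. The increments $(z_j^+-y_j^-)^+$ are each at most $M$ and sum to at least $M$. Select either a single increment of size at least $M/2$, or several with total in $[M/2,M)$. Adding them to $y^-$ gives a vector $y'$ with $|y'|\le B_2$ and
$$\sum_j\psi_j(y_j')\ge u_2-(V-M)+(\lambda_2-1)M/2 .$$
So (6) follows once we know $\sum_j\psi_j(y_j')\le u_2$. If $|y'|<B_2$, this is (F2).

Otherwise a single coordinate $j$ was raised from $0$ to $z_j^+=M=M_j$. If $b_j\le V$, then $\lambda_2M\le b_j\le V$, and (6) holds directly. If $b_j>V$, then $(1,j)$ is a top pair, and $y'$ has a positive coordinate at a continuity point. Indeed, in the case with an atom, any positive coordinate other than $j$ will do, and one exists as $B_2>M$. In the other case, coordinate $j$ will do. Lower that coordinate slightly, apply (F2), and pass to the limit. This proves (6).

*Step 2: a single-item estimate.* Put $\alpha=a_j/\lambda_1$, $\beta=b_j/\lambda_2$ and $d=e_{1j}/\lambda_1+e_{2j}/\lambda_2$. We claim
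$$\bar x_j\le d+M_j^2/\beta.\tag{7}$$
This is clear if $M_j\ge\beta$, so assume $M_j<\beta$. Testing the bids $0$ and $M_j$ in the maxima $S_{ij}$ gives
$$\frac d{\min\{\alpha,\beta\}}\ge\frac{e_{1j}}{a_j}+\frac{e_{2j}}{b_j}\ge\Big(1-\frac{M_j}\alpha\Big)^+-\frac{M_j}\beta+\frac{\bar x_j}\alpha .$$
If $\alpha\le\beta$, then $\bar x_j\le d+\alpha M_j/\beta-(\alpha-M_j)^+\le d+M_j^2/\beta$. If $\alpha>\beta$, then
$$d\ge\beta-M_j-\tfrac\beta\alpha(M_j-\bar x_j)\ge\beta-2M_j+\bar x_j\ge\bar x_j-M_j^2/\beta .$$

*Step 3: $R_1=0$.* We may assume $\lambda_1>1$. By (2) and Lemma 5,
$$\sum_j\Big(\bar x_j-\frac{e_{1j}}{\lambda_1}\Big)\ge B_1-M,\qquad\sum_j\frac{e_{2j}}{\lambda_2}\le M .$$
Summing (7) and using (6) yields
$$\lambda_2\sum_jM_j^2/b_j\ge B_1-2M>6(2V-M)\ge6\lambda_2M .$$
So Lemma 7 applies with $w_j=M_j/b_j$.

*Step 4: $R_2=0$.* Now $e_{1j}=0$, so $a_jG_j(x)-\lambda_1x=S_{1j}$ for $F_j$-almost every $x$. This then holds for Lebesgue-almost every $x\in[0,M_j]$. By right-continuity and the maximality of $S_{1j}$, the law $G_j$ has density $\lambda_1/a_j$ on $(0,M_j]$ and its remaining mass at zero.

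For player 2, the sum in Lemma 7 is therefore $2\sum_j\bar y_j$. If $\lambda_2>1$, then (2) and Lemma 5 show that this is at least $2(B_2-M)>6M$. So $R_2=0$ in every case.

As before, $F_j$ has density $\lambda_2/b_j$ on $(0,M_j]$ and its remaining mass at zero. There is no common atom at zero, so $M_j=\ell_j$. Finally, (2) shows that $\lambda$ is clearing. ∎

**Proof of Theorem 4.** The payoffs will follow a superadditive two-slope function, a device from integer programming [Gomory and Johnson, 1972].

*Step 1: the instance.* We use positive parameters $g,\varepsilon,e,\zeta,\kappa$, chosen in Step 2. Put
$$\tau=g+\varepsilon,\qquad\sigma=1-\tau,\qquad z=1-g,\qquad T=2+\sigma+e .$$
The parameters will satisfy $e<\varepsilon$, $g<\sigma$ and $\zeta<1$.

Let $\Pi(0)=0$, with $\Pi'=\zeta$ on $[0,\sigma)+\mathbb Z$ and $\Pi'=1$ elsewhere. Among intervals of length $s\le1$, the interval $[0,s]$ minimizes the integral of $\Pi'$. By periodicity, $\Pi(u)+\Pi(s)\le\Pi(u+s)$ for all real $u,s$. Define measures on $[0,T]$ by
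$$\mu(dx)=\Pi'(x)\,dx,\qquad\nu(dy)=\kappa\,\Pi'(y-z)\,dy .$$

Each player has $k$ *home* items, which are her opponent's *away* items. With $v=\Pi(T)/\zeta$, she values home items at $v/\kappa$ and away items at $v$. Both budgets equal $B=kz+k/2+\sigma>k$. We seek a strategy with home marginals $\mu/\Pi(T)$, and with away marginals $\nu/\Pi(T)$ plus an atom at zero.

The *reduced bid* is $u=x-z$ for a home bid $x$, and $u=y$ for an away bid $y$. Against the proposed marginals, a vector of total $w\le B$ earns at most a constant plus
$$\frac1\zeta\sum_j\Pi(u_j)-w\ \le\ \frac{\Pi(w-kz)}\zeta-w\ \le\ \frac{\Pi(k/2+\sigma)}\zeta-B.\tag{8}$$
The leftmost expression is exact when home bids lie in $(0,T]$ and away bids lie in $[0,T]$.

Call $u$ *low* if $u=h+r$ with $h\in\mathbb Z$ and $r\in[0,\sigma]$. Call it *high* if $u=h-r$ with $h\in\mathbb Z$ and $r\in[0,\tau]$. We call $h$ its level and $r$ its remainder. A zero away bid is of both types. Put
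$$c_{\rm low}=(k/2,\ \sigma),\qquad c_{\rm high}=(k/2+1,\ \tau).$$
A vector is *good* if all its coordinates have one type $P$ and their pairs $(h,r)$ sum to $c_P$. Good vectors spend exactly $B$ and give equality in (8). It remains to realize the marginals by good vectors.

*Step 2: the parameters.* For both types $P$ we require
$$k\int_P(h,r)\,d\mu+k\int_P(h,r)\,d\nu=\mu(P)\,c_P,\tag{9}$$
where $\mu$ is read as a measure on home bids and $\nu$ on away bids.

Call the part of $\mu$ with density $1$ *heavy*, and the rest *light*. The heavy part consists of:

- low bids with $h\in\{0,1\}$ and $r\le g$;
- high bids with $h\in\{0,1\}$ and $r\le\varepsilon$;
- high bids with $h=2$ and $r\in[\varepsilon-e,\varepsilon]$.

The light low part has mass $\zeta(\sigma-g)$ at each of the levels $-1,0,1$. The low part of $\nu$ has mass $\kappa(\zeta(\sigma-g)+g)$ at each of the levels $0,1,2$. So the level equation for the low type is
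$$\zeta=\frac{2\kappa g}{(1-2\kappa)(\sigma-g)} .$$
Substitute this into the other three equations, which are then smooth in $(g,\varepsilon,e,\kappa)$. At $\kappa=0$, with $t=e/\varepsilon$, they reduce to
$$t=\frac4{3k-2},\qquad\frac\tau\varepsilon=k\,\frac{1+t-t^2/2}{2+t},\qquad\frac\sigma g=\frac k2 .$$
The ratios $(t,\tau/\varepsilon,\sigma/g)$ are smooth coordinates for $(g,\varepsilon,e)$, and in them this system is triangular and nonsingular. The implicit function theorem therefore solves (9) for all small $\kappa>0$. The solution has $\zeta=O(\kappa)$, $e<\varepsilon$, $g<\sigma<(k-1)g$ and $\tau<(k-1)\varepsilon$. Here $k$ is fixed as $\kappa\to0$.

*Step 3: light and away bids.* Complete any one light home bid, or any one away bid, to a good vector as follows. All other away bids are zero. The other $k-1$ or $k$ home bids share the missing remainder equally, and take levels in $\{0,1\}$ with the required total. That total lies between $k/2-2$ and $k/2+1$, so this is possible. By Step 2, these bids are heavy.

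Weight these vectors by $k$ times the light part of $\mu$, or by $k\nu$, and symmetrize over identical items. On each item this supplies exactly the light part of $\mu$, or all of $\nu$. It uses density $O(\kappa)$ from the heavy part.

Let $\tilde\mu_P$ be the heavy measure of type $P$ that remains. Its density is $1-O(\kappa)$. All vectors used so far are good, so (9) gives
$$k\int(h,r)\,d\tilde\mu_P=\tilde\mu_P(\mathbb R)\,c_P.\tag{10}$$

*Step 4: the remaining bids.* Let $N_h$ be $k$ times the fraction of $\tilde\mu_P$ at level $h$. For the low type, (10) gives $N_0=N_1=k/2$. For the high type, it gives
$$N_0=k/2-1+N_2,\qquad N_1=k/2+1-2N_2,$$
where $N_2\to kt/(2+t)=2/3$ as $\kappa\to0$.

Set all away bids to zero. Put $k/2-1$ home bids at level $0$ and $k/2-1$ at level $1$. For the low type, the last two have levels $(0,1)$. For the high type, they have levels $(0,2)$ with probability $N_2$, and $(1,1)$ otherwise. Each remainder has the conditional law of $\tilde\mu_P$ at its level.

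Write $m=g$ for the low type and $m=\varepsilon$ for the high type. The first $k-2$ remainder laws dominate $(1-O(\kappa))U[0,m]$. Treat the sum of the last two remainders as one variable in $[0,2m]$. Since $k-2>12$, Lemma 6 applies with $M=2m$ and makes the total remainder constant. By (10), the resulting vectors are good.

Symmetrize these vectors and give them total weight $\tilde\mu_P(\mathbb R)$. Add the vectors of Step 3 and divide by $\Pi(T)$. This is the required strategy, and by (8) it is an equilibrium for both players to use it.

*Step 5: the stated properties.* All bids are at most $T<3$. The home densities take two different positive values, so the marginals are not of the form $(F_j^\lambda,G_j^\lambda)_j$.

For any clearing pair and either kind of item, one player bids uniformly on $[0,\ell_j]$ on all $k$ copies. Hence $\ell_j\le2B/k$, and the pair is realized as in the proof of Theorem 3.

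If bids are not charged, (8) holds without the terms $-w$ and $-B$. So the profile is a Colonel Blotto equilibrium. In a General Lotto equilibrium, every marginal is uniform on an interval apart from an atom at zero [Kovenock and Roberson, 2021]. The profile is therefore not one. ∎
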